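# A Square-Root Law for Mobile Data Trading Markets under a Rival's Optimal Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data trading market (DTM) lets an operator's subscribers resell their data quota. The existing explanation of why small operators open such markets assumes that competitors do not react. We study a duopoly in which an operator with market share $\alpha$ chooses any menu of plans and trading rights, and its rival then responds optimally. Users are risk neutral, have price-inelastic demand, may keep their old plan, and pay a switching cost determined by their usage type. Every offer is open to all users. We show that no tariff raises the operator's profit above its status quo level, which is of order $\alpha$. A market does much better: for every heterogeneous population, the optimal profit is of order $\sqrt{\alpha}$ as $\alpha\to0$. We give an upper bound for all designs with one market price, and prove that its constant is exact when the usage types are linearly independent. With such types, uniform margins and a small uniform switching cost, we also find the exact market share below which a market beats every tariff.

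## 1 Introduction

### 1.1 Background and Motivation

China Mobile Hong Kong, then the smallest operator in its market, opened a DTM in 2014. Yu, Cheung and Huang [1] explain this by customer acquisition. Trading reduces overage revenue from existing subscribers but attracts new ones, so it pays for an operator with few subscribers.

Their analysis holds all data plans fixed, and they leave the rivals' countermeasure as an open problem. Both restrictions matter. An operator could attract users with a discount, or by buying and selling quota at posted prices. A rival could answer any of these moves with a retention offer. This raises three questions:

- Can a market achieve anything that a tariff cannot, once the rival responds?
- How much can the best market earn, and what fee schedule does it use?
- For which market shares is a market better than every tariff?

### 1.2 Contributions

We show that a market is valuable because it limits the number of users who switch. Suppose that the operator's heavy users buy about $\alpha$ units of quota in total, and that each light user may sell $\delta$ units. The market then has room for about $\alpha/\delta$ newcomers. If the rival tries to hold them back, the price rises and attracts them again. Stopping them takes a discount of order $\delta$ to all of the rival's light users. The rival therefore lets them go when $\alpha/\delta$ is small compared with $\delta$, which allows about $\sqrt\alpha$ newcomers.

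Our results, in the model of Section 2, are as follows.

- *Tariffs are neutralized.* No tariff earns more than the status quo. In a benchmark case of [1], the market studied there earns strictly less whenever its fee permits trade (Theorem 1 and Corollary 1).
- *Square-root law.* No design earns more than $\Gamma\sqrt\alpha+O(\alpha)$, for an explicit $\Gamma$. An ordinary quota market attains the order $\sqrt\alpha$ in every heterogeneous population. A progressive fee attains the constant $\Gamma$ when types are linearly independent (Theorem 2).
- *Threshold share.* A sufficiently large operator cannot improve on a price cut. Under the conditions of Theorem 3(b), a market beats every tariff exactly when $\alpha$ is below twice the ratio of switching cost to margin.
- *Dispersed switching costs.* In a two-type extension where tariffs do attract users, a market still adds at least order $\sqrt\alpha$ (Proposition 2).

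### 1.3 Related Literature

Zheng *et al.* [2] study bidding and matching in a DTM. Yu *et al.* [3] study one user's trading under behavioral preferences, and Wang *et al.* [4] combine trading with rollover. The closest work is [1], from which we take the legacy plan, inelastic demand and switching costs. These papers do not have a rival that responds to the market. Wang, Gao and Huang [5] analyze a duopoly, but for rollover plans without trading.

The idea that a small firm gains by limiting its own sales is the judo economics of Gelman and Salop [6], where the limit is a capacity commitment. Singh and Vives [7] study commitment to quantities. Aghion and Bolton [8] show how contracts with existing customers change a rival's behavior. Farrell and Klemperer [9] survey why a large customer base makes a firm reluctant to cut prices.

Lucier and Saxena [10] let two sellers choose mechanisms in sequence. A lottery gives their leader a quarter of monopoly revenue for regular priors, and no mechanism guarantees more than a fraction $\exp(-1)$; see also [11]. Our operator has no lottery or capacity limit and must accept every applicant. Its limit arises from market clearing, and its strength depends on the installed base. Our upper bound integrates a family of the follower's no-deviation constraints, in the spirit of equal-revenue arguments.

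Section 2 gives the model. Sections 3–5 solve it backward, Section 6 evaluates the gains, and Section 7 concludes. Proofs are in the appendices.

## 2 System Model

### 2.1 Users and Operators

There is a continuum of risk-neutral users of total mass one. Monthly demand lies in a finite set $\mathcal D\subset(0,\infty)$ and does not depend on prices. A user's private *type* $t$ is the distribution of her demand. Types have distribution $\mu$ with support $\mathcal T$, and there is no aggregate uncertainty. For $f:\mathcal D\to\mathbb R$ we write $f(t)=\sum_d t_df(d)$, and we call such functions *linear*. Unmarked integrals are with respect to $\mu$.

We call $\mu$ *separable* if $\mathcal T$ consists of at least two, linearly independent, vectors. Any two-type population is separable. So is any heterogeneous population whose users know their demand.

Operator 1 initially serves a share $\alpha\in(0,1)$ of each type, called its *base*. Operator 2, the *rival*, serves the rest. They have the same costs and sell the same legacy plan, which stays available. The plan has quota $Q$, overage price $\kappa$ and a linear profit margin $m$. In [1], $m(d)=\beta+\kappa(d-Q)^+-cd$.

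Changing operator costs a user $e(t)$, where $e$ is linear. This includes constant costs and costs proportional to expected demand. We assume $0<e<m$ on $\mathcal T$ and put
$$M(A)=\int_A m,\qquad E(A)=\int_A e,\qquad M=M(\mathcal T),\qquad E=E(\mathcal T).$$
Operator 1's status quo profit is $\alpha M$. We omit the fixed cost of building a market, which can be subtracted afterward.

### 2.2 Market Designs

An *option* is a pair $(\rho,z)$ of linear functions. A user who takes it makes the net sale $z$ at the market price $\pi\in[0,\kappa]$. Her bill, including operation fees and overage, is $\rho$ below the legacy bill.

A *design* is a compact set of options containing $(0,0)$. It gives type $t$ the gain
$$U_\pi(t)=\max_{(\rho,z)}\,[\rho(t)+\pi z(t)].$$
To keep prices in $[0,\kappa]$, we require each type to have a best option with $z(t)\le0$ at $\pi=0$, and one with $z(t)\ge0$ at $\pi=\kappa$. Designs cover plan menus, rebates, trading caps and nonlinear fees. A *tariff* is a design in which every $z$ is zero. Posted buyback and top-up prices are tariffs.

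### 2.3 Three-Stage Game

- **Stage I.** Operator 1 commits to a design.
- **Stage II.** The rival chooses a gain profile $R\ge0$ on $\mathcal T$.
- **Stage III.** Users choose operators and options, and the market clears.

Offers cannot depend on a user's previous operator. Our results hold if $R$ must be the gain from a tariff. They also hold if the rival observes types and may use any bounded measurable $R\geq 0$. Both classes are convex and closed under pairwise maxima. A market of its own adds nothing for the rival, since it could post the resulting terms as a tariff.

## 3 Stage III: Operator Selection and Trading

Let $x(t)$ be the fraction of the rival's type-$t$ users who join operator 1. We call them *newcomers*. Let $y(t)$ be the fraction of the type-$t$ base who leave.

**Definition 1.** An *outcome* consists of $R$, $\pi$, $x$, $y$ and option choices such that:

1. each of the rival's users takes the better of $R$ and $U_\pi-e$;
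2. each base user takes the better of $U_\pi$ and $R-e$;
3. operator 1's subscribers take best options, and their net sales sum to zero.

Payments between traders cancel, so the profits are
$$P_1=\int[\alpha(1-y)+(1-\alpha)x](m-U_\pi),\qquad P_2=\int[\alpha y+(1-\alpha)(1-x)](m-R).$$
For a given design, let $P_2^*$ be the supremum of $P_2$ over outcomes.

**Lemma 1.** *Every $R$ admits an outcome. For every $\eta>0$, some $R$ gives $P_2\ge P_2^*-\eta$ in all of its outcomes.*

The proof is in Appendix A. The rival's value therefore does not depend on how users break ties.

Call an outcome *$\eta$-optimal* if $P_2\ge P_2^*-\eta$. A design *secures* $v$ if $P_1\ge v-o(1)$ in all $\eta$-optimal outcomes as $\eta\to0$. It *earns at most* $v$ if $P_1\le v+o(1)$ in all of them. Let $V(\alpha)$ and $V_T(\alpha)$ be the suprema of the profits secured by designs and by tariffs.

## 4 Stage II: The Rival's Countermeasure

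### 4.1 Model: Matching Offers

At price $\pi$, the rival needs a discount of $h_\pi=(U_\pi-e)^+$ to keep a user. This profile comes from a tariff: the rival copies each option at price $\pi$, adds the surcharge $e$, and keeps the legacy plan. Define the convex functions
$$B(\pi)=\int U_\pi,\qquad \Phi_A(\pi)=\int_A h_\pi,\qquad \Phi=\Phi_{\mathcal T}.$$
By the endpoint requirement, $B$ has a global minimizer $\pi_0\in[0,\kappa]$. At this price the base clears by itself.

**Lemma 2.** *Every outcome satisfies*
$$P_1+P_2\le M-\alpha B(\pi)-(1-\alpha)\Phi(\pi),\tag{1}$$
$$P_2\le(1-\alpha)\Big[M-\Phi(\pi)-\int x(m-h_\pi)-\int ye\Big]+\alpha M.\tag{2}$$
*If $s\in[0,1]$, $\pi\in[0,\kappa]$ and $0\in\partial[\alpha B+s(1-\alpha)\Phi_A](\pi)$, then*
$$P_2^*\ge(1-\alpha)[M-\Phi(\pi)-sM(A)].\tag{3}$$

The proof is in Appendix A. In (3), the rival matches the market and releases at most a fraction $s$ of its users in $A$.

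### 4.2 Analysis: Designs That Can Be Neutralized

**Theorem 1.** *If one price $\pi_0\in[0,\kappa]$ minimizes both $B$ and $\Phi$, the design earns at most $\alpha(M-B(\pi_0))$. In particular, every tariff earns at most $\alpha M$. So does every design when all users have the same type.*

**Corollary 1.** *Let demand be $Q+b$ with probability $p$ and $Q-a$ otherwise, where $a,b>0$ and $p$ is uniform on $[0,1]$. Let $e$ be constant. Then the market of [1], with fee $\theta\in[0,\kappa)$ per unit sold, earns at most*
$$\alpha M-\frac{\alpha ab(\kappa-\theta)^2}{2\kappa(a+b)}.$$

The proofs are in Appendix B. A constant $e$ corresponds to the closed forms in [1], which evaluate the switching cost at mean demand. In that market the would-be newcomers have balanced orders. The rival can keep all of them without moving the price.

## 5 Stage I: Optimal Market Design

### 5.1 Analysis: The Square-Root Law

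For measurable $A\subseteq\mathcal T$, let $r(A)=\operatorname{ess\,sup}_A(1-e/m)$, with $r(A)=0$ for null sets. Define
$$\Gamma=\sup_A\ r(A)\sqrt{2M(A)E(A^c)}.$$

**Theorem 2.**

*(a) For every $\mu$ and $\alpha$, every design earns at most $\Gamma\sqrt\alpha+4\alpha M$.*

*(b) If $\mu$ is not a point mass, there is $c_0>0$ such that $V(\alpha)\ge c_0\sqrt\alpha$ for all small $\alpha$. It suffices to offer one new plan with a usage-dependent rebate, whose subscribers trade quota at the start of the month subject to caps.*

*(c) If $\mu$ is separable, then $V(\alpha)/\sqrt\alpha\to\Gamma>0$ as $\alpha\to0$.*

The proofs are in Appendices C–E. Together with Theorem 1, they show that a small operator with heterogeneous users can earn an arbitrarily large multiple of its best tariff profit.

In the formula for $\Gamma$, types in $A$ sell and the others buy. The factor $M(A)$ is the profit that the rival has at stake. The factor $E(A^c)$ limits the surplus that the base's buyers can be given without attracting the rival's buyers. This surplus finances the price rise if the rival fights. The factor $r(A)$ is the part of a newcomer's margin left after compensating her for switching.

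The design in (c) charges a seller the fee
$$\kappa\,\frac{\big((z-z_0)^+\big)^2}{z}$$
for selling $z$ units, up to a cap. The free allowance $z_0$ is of order $\sqrt\alpha$. Almost none of this fee is collected. Its role is to control how quickly sales expand if the rival pushes the price up.

### 5.2 Analysis: The Threshold Market Share

A simpler design gives a guarantee at a fixed share.

**Proposition 1.** *Let $\mu$ be separable, and let $m\ge2e$ be constants. Suppose one type has mass $1-\nu$, and put $\omega=2e-\alpha m$. Let $\xi>0$, $0<\delta\le m$ and $0<b\le e$ satisfy*
$$\delta(\alpha\nu+\xi)=\alpha(1-\nu)b,\qquad m\xi<\min\{(1-\alpha)\nu\delta,\ (1-\nu)(\omega-b)\}.\tag{4}$$
*Then some design secures $(\alpha+\xi)(m-e)$.*

**Theorem 3.**

*(a) Every design earns at most $(2-\alpha)E$. If $\alpha m\ge2e$ on $\mathcal T$, then $V(\alpha)=V_T(\alpha)=(2-\alpha)E$.*

*(b) Let $\mu$ be separable, let $m$ and $e$ be constant, and let some type have mass in $[6e/m,\,1-6e/m]$. Then $V(\alpha)>V_T(\alpha)$ if and only if $\alpha<2e/m$.*

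The proofs are in Appendix F. Thus the conclusion of [1] that small operators gain from markets survives an optimal response, although the market must be designed differently.

## 6 Performance Evaluation

### 6.1 Gains at Fixed Market Shares

Take two types of equal mass, with $m=100$ and $e=b=20$. Each row below satisfies (4), with $\delta$ given by its equality.

| Share $\alpha$ | Newcomers $\xi$ | Upper bound for tariffs | Profit secured by a market |
|---|---|---|---|
| 0.001 | 0.0068 | 0.10 | 0.624 |
| 0.01 | 0.0195 | 1.00 | 2.36 |
| 0.05 | 0.0375 | 5.00 | 7.00 |
| 0.10 | 0.0460 | 10.00 | 11.68 |

### 6.2 The Impact of Dispersed Switching Costs

So far, users of one type have had the same switching cost. Now consider two types with constant margin $m$. Heavy users have mass $1-\nu$ and switching cost $e\in(0,m)$. Light users have mass $\nu$ and private switching costs with quantile function $\sigma\in C^2[0,1]$, where $\sigma(0)=0$ and $\sigma'>0$.

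Put $C(x)=(1-x)\sigma(x)$ and assume $C''<0$. Let $x_*$ maximize $xC'(x)$, put $j_*=C'(x_*)$, and assume $m>j_*+\sigma(x_*)$. Since $C'(0)>0>C'(1)$, we have $0<x_*<1$ and $j_*>0$.

**Proposition 2.** *In this extension, every tariff earns at most $\nu x_*j_*+\alpha m$. As $\alpha\to0$, markets secure*
$$\nu x_*j_*+(1-o(1))\,j_*\sqrt{\frac{2\alpha\nu(1-\nu)e(1-x_*)}{x_*|C''(x_*)|}}.$$

The proof is in Appendix G.

## 7 Conclusion

A rival can match any posted offer, but an attempt to match a well-designed market moves its price. In our model, this raises a small operator's profit from order $\alpha$ to order $\sqrt\alpha$, and no design with one market price achieves a larger order. The exact constant for populations that are not separable remains open. So do the cases of several rivals, simultaneous moves and price-elastic demand.

## Appendix A: Proofs of Lemmas 1 and 2

We use a standard envelope fact. Suppose that a group of users choose among payoffs affine in $\pi$, with slopes equal to net sales. Their total optimal payoff $W(\pi)$ is convex. Its one-sided derivatives are the smallest and largest total net sales consistent with optimal choice. Splitting types between the extreme choices gives every intermediate value. So the group can clear at $\pi$ whenever $0\in\partial W(\pi)$.

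**Lemma 1.** Take
$$W(\pi)=\int\big[\alpha\max\{U_\pi,R-e\}+(1-\alpha)\max\{U_\pi-e,R\}\big].$$
The endpoint requirement gives $W'(0-)\le0\le W'(\kappa+)$. Hence an outcome exists.

Let $\mathbf a$ denote an assignment of users to operators and options with zero total net sale. Let $S_R(\mathbf a)$ be the users' total gain net of switching costs, which does not depend on $\pi$. The assignment in any outcome maximizes $S_R$, since every user optimizes at the outcome's price.

Fix an outcome $(R,\mathbf a^*)$ and put $R'=(1-\epsilon)R+\epsilon m$. Then $S_{R'}(\mathbf a)=S_R(\mathbf a)+\epsilon P_2(R,\mathbf a)$. Any outcome $(R',\mathbf a)$ has $S_{R'}(\mathbf a)\ge S_{R'}(\mathbf a^*)$ and $S_R(\mathbf a)\le S_R(\mathbf a^*)$. Therefore
$$P_2(R',\mathbf a)=(1-\epsilon)P_2(R,\mathbf a)\ge(1-\epsilon)P_2(R,\mathbf a^*).$$
Choose $(R,\mathbf a^*)$ nearly optimal and $\epsilon$ small. ∎

**Lemma 2.** Before switching costs, every base user receives at least $U_\pi$ and every other user receives at least $h_\pi$. This gives (1).

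If $x<1$, then $R\ge h_\pi$. If $y>0$, then $R\ge U_\pi+e\ge h_\pi+e$ and $x=0$. Thus
$$(1-x)(m-R)\le(1-x)(m-h_\pi)-ye.$$
Together with $y(m-R)\le m$, this gives (2).

For (3), form a group from the base and a fraction $s$ of the rival's users in $A$. Let the latter choose between the gains $U_\pi-e$ and $0$. By the envelope fact, this group can clear at $\pi$. Now offer $R=h_\pi$. The newcomers are indifferent and everyone else is willing to stay. This is an outcome with $y=0$ and $x\le s\mathbf 1_A$, so $\int x(m-h_\pi)\le sM(A)$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

By (3) with $s=0$, we have $P_2^*\ge(1-\alpha)(M-\Phi(\pi_0))$. The right side of (1) is largest at $\pi_0$. Subtracting gives $P_1\le\alpha(M-B(\pi_0))+\eta$. For a tariff, $B$ and $\Phi$ are constant. For a single type, $\Phi=(B-e)^+$. Since $B\ge0$, Theorem 1 follows.

In Corollary 1, $U_\pi(p)=\max\{a(\pi-\theta-\kappa p),\,b(\kappa p-\pi),\,0\}$. For every constant $k\ge0$ and $\pi\in[0,\kappa]$,
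$$\int_0^1(U_\pi-k)^+dp=\frac{[(a(\pi-\theta)-k)^+]^2}{2a\kappa}+\frac{[(b(\kappa-\pi)-k)^+]^2}{2b\kappa}.$$
The derivative vanishes at $\pi_0=(b\kappa+a\theta)/(a+b)$, whatever $k$ is. Taking $k=0$ and $k=e$ shows that $\pi_0$ minimizes both $B$ and $\Phi$. Finally, $B(\pi_0)=ab(\kappa-\theta)^2/(2\kappa(a+b))$. ∎

## Appendix C: Proof of Theorem 2(a)

Fix an $\eta$-optimal outcome with price $\pi_1$. Write
$$h=h_{\pi_1},\qquad w=m-h,\qquad L=(1-\alpha)\int xw,\qquad \hat R=\max\{R,h\}.$$
We have $\hat R=R$ for users served by the rival, and $\hat R=h=U_{\pi_1}-e$ for newcomers. Replacing $R$ by $\hat R$ keeps every choice optimal. Also,
$$P_1\le\alpha M+(1-\alpha)\int x(w-e).\tag{5}$$
The map $(\rho,z,\pi)\mapsto(\rho+\kappa z,-z,\kappa-\pi)$ preserves the model and exchanges buying with selling. So we may assume that the newcomers' total net sale is nonnegative.

**Step 1: the case $B'(\pi_1+)\ge0$.** Hold the price fixed and let $R_\gamma=(1-\gamma)\hat R+\gamma h$ for $\gamma\in[0,1]$. Under each $R_\gamma$, all of the rival's own users are willing to stay with it. Base users who stayed with operator 1 are still willing to stay.

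Each base user who left becomes indifferent at a unique $\gamma\in[0,1)$. Return these users to operator 1 in that order, gradually when several share a value. At $\gamma=1$, gradually move the whole base to best options with the largest net sale. Along this path, the net sale of the base users at operator 1 moves continuously from a nonpositive value to $\alpha B'(\pi_1+)\ge0$.

Where it vanishes, we have an outcome with no newcomers. Since $R_\gamma\le\hat R$, the rival gains at least $L$ on its own users and loses at most $\alpha M$ on the base. Hence $L\le\alpha M+\eta$, and (5) gives $P_1\le2\alpha M+\eta$.

From now on assume $B'(\pi_1+)<0$, so that $\pi_0>\pi_1$. Put $A=\{U_{\pi_0}\ge e\}$.

**Step 2: which newcomers matter.** Group all newcomers who do not sell with just enough selling newcomers to make the group's net sale zero. Let $L_0$ be the total of $w$ over this group. The rival could offer $\hat R$ and keep the group without disturbing the market. Hence $L_0\le\eta$.

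Every other newcomer is a seller, so her option gains value when the price rises to $\pi_0$. She therefore belongs to $A$. Almost everywhere on $A$ we have $e\ge(1-r(A))m\ge(1-r(A))w$. By (5),
$$P_1\le\alpha M+L_0+r(A)(L-L_0)\le\alpha M+r(A)L+\eta.\tag{6}$$

**Step 3: the surplus available to the base.** Define $Y$ by $P_2^*=(1-\alpha)(M-\Phi(\pi_1)-Y)$. By (2),
$$L\le(1-\alpha)Y+\alpha M+\eta.\tag{7}$$
If $Y\le0$ we are done, so assume $Y>0$. Then (3) with $s=0$ gives $\Phi(\pi_0)>\Phi(\pi_1)$. In particular $M(A)>0$. Moreover, $B(\pi_1)\le E+\Phi(\pi_1)$ and $B(\pi_0)\ge E(A)+\Phi(\pi_0)$. Hence
$$B(\pi_1)-B(\pi_0)\le E(A^c).\tag{8}$$

**Step 4: partial retention.** For $s\in[0,1]$, let $\pi(s)$ attain
$$f(s)=\min_{\pi\in[\pi_1,\pi_0]}\big\{\alpha B(\pi)+s(1-\alpha)[\Phi_A(\pi)-\Phi_A(\pi_1)]\big\}.$$
The hypothesis of (3) holds at $\pi(s)$ for some $s'\in[0,s]$:

- If $\pi(s)$ is interior, take $s'=s$.
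- If $\pi(s)=\pi_0$, take $s'=0$.
- If $\pi(s)=\pi_1$, the right derivative of $\alpha B+s'(1-\alpha)\Phi_A$ there is negative for $s'=0$ and nonnegative for $s'=s$. It vanishes for some $s'$ between them.

Outside $A$, the function $h_\pi$ is convex, nonnegative and zero at $\pi_0$. So $h_{\pi(s)}\le h_{\pi_1}$ there, and (3) yields
$$\Phi_A(\pi(s))-\Phi_A(\pi_1)\ge Y-sM(A).$$
The function $f$ is concave and Lipschitz, and $1-\alpha$ times the left side is a supergradient of $f$ at $s$. Also $f(0)=\alpha B(\pi_0)$ and $f(s)\le\alpha B(\pi_1)$. Integrating and using (8),
$$(1-\alpha)\big(sY-\tfrac12s^2M(A)\big)\le\alpha E(A^c).$$
Take $s=\min\{1,Y/M(A)\}$. This gives
$$(1-\alpha)Y\le\max\big\{\sqrt{2\alpha M(A)E(A^c)},\ 2\alpha M\big\}.$$
With (6) and (7), we obtain $P_1\le\Gamma\sqrt\alpha+4\alpha M+2\eta$. ∎

## Appendix D: Proof of Theorem 2(b)

In the remaining constructions we measure data in units whose overage price is one. The market price is then $\tau=\pi/\kappa\in[0,1]$. In Appendices D and E we take $\eta\le\alpha$ and let $\alpha\to0$.

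**Design.** Since $\mu$ is not a point mass, some quota $Q'\notin\mathcal D$ makes $p(t)=\Pr_t(d>Q')$ nonconstant on $\mathcal T$. Choose $a\in(0,1)$ and $\epsilon>0$ with
$$\nu_-=\mu(p<a)>0,\qquad \nu_+=\mu(p>a+\epsilon)>0.$$
Fix $k>0$ smaller than $\operatorname{dist}(Q',\mathcal D)$, $\min_{\mathcal T}e$ and $\frac13\min_{\mathcal T}(m-e)$. Put $\bar m=\max_{\mathcal T}m$ and
$$q=\sqrt{2\bar mk/(\epsilon\nu_-)},\qquad \delta=q\sqrt\alpha.$$
Take $\alpha$ small enough that $\delta\le k\nu_+$.

Offer a plan with quota $Q'$ whose bill before trading is $e(d)+k(a-\mathbf 1_{d>Q'})$ below the legacy bill. Subscribers may buy up to $k$ units of quota or sell up to $\delta$, with no fee. Within these caps, a unit of quota is worth $p$ in expected overage. Hence
$$U_\tau-e=k(a-p)+\max\{k(p-\tau),\ \delta(\tau-p)\}.$$
The endpoint requirement holds, the legacy plan is never better, and $m-U_\tau\ge k$.

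**Cost of moving the price.** If $\tau\ge a$, then $h_\tau-h_a$ equals $\delta(\tau-a)$ on $\{p<a\}$ and is nonnegative elsewhere. If $\tau<a$, it equals $k(a-\tau)$ on $\{p\ge a\}$ and is at least $-\delta(a-\tau)$ elsewhere. Thus
$$\Phi(\tau)-\Phi(a)\ge\delta\nu_-(\tau-a)^+.\tag{9}$$

**The rival's response.** At $\tau=a$, the base's net demand can be taken in $[0,\alpha k]$. The rival can match and clear the market by releasing a mass at most $\alpha k/\delta$ of users with $p<a$. So, for small $\alpha$,
$$P_2^*\ge(1-\alpha)(M-\Phi(a))-\bar mk\sqrt\alpha/q.$$
By (2) and (9), every $\eta$-optimal outcome satisfies
$$\delta\nu_-(\tau-a)^++\int ye\le\bar mk\sqrt\alpha/q+O(\alpha).$$
Hence $\int y=O(\sqrt\alpha)$ and $\tau\le a+\epsilon/2+o(1)$.

The remaining base users with $p>a+\epsilon$ therefore buy at least $\alpha k(\nu_+-o(1))$ units. Nobody sells more than $\delta$, so operator 1 has at least $\alpha k(\nu_+-o(1))/\delta$ subscribers. Each contributes at least $k$ to $P_1$. Thus $P_1\ge(k^2\nu_+/q-o(1))\sqrt\alpha$. ∎

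## Appendix E: Proof of Theorem 2(c)

By separability, every function on $\mathcal T$ extends to a linear function. Let $A$ attain $\Gamma$, and let $t_*\in A$ attain $r(A)$. Since there are at least two types, $\Gamma>0$.

**Design.** Fix $\epsilon\in(0,1)$. Let $\zeta$ equal $m$ at $t_*$, equal $(1-\epsilon)m$ on the rest of $A$, and vanish outside $A$. Put
$$N=\int\zeta,\quad K=E(A^c),\quad H=\sqrt{2KN},\quad q_0=\frac{(1+\epsilon)K}{H},\quad \bar q=\frac{(1+\epsilon)q_0}{\epsilon}.$$
Let $\varphi(q)=((q-q_0)^+)^2/q$, with $\varphi(0)=0$. Besides the legacy plan, offer:

- one buying option, $(\rho,z)=(e\mathbf 1_{A^c},\,-e\mathbf 1_{A^c})$;
- for each $q\in[0,\bar q]$, a selling option $(\rho,z)=(e\mathbf 1_A-\sqrt\alpha\,\zeta\varphi(q),\ \sqrt\alpha\,\zeta q)$.

The endpoint requirement holds. With $\gamma(\tau)=\max_{0\le q\le\bar q}[\tau q-\varphi(q)]$,
$$U_\tau=(1-\tau)e\ \text{ on }A^c,\qquad U_\tau=e+\sqrt\alpha\,\zeta\gamma(\tau)\ \text{ on }A.$$
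Write $u=\sqrt{1-\tau}$. If $u\ge\epsilon/(1+\epsilon)$, the largest maximizer is $q_0/u$, and
$$N\gamma(\tau)=2Nq_0(1-u)=(1+\epsilon)H(1-u).$$
For smaller $u$, monotonicity gives $N\gamma(\tau)\ge H$.

**The rival's guarantee.** Take $\tau=0$ and $R=0$. The base's buyers demand $\alpha K$, and its sellers are willing to sell nothing. Newcomers of type $t_*$ choosing $q_0$ can supply this demand. Their total margin is $\sqrt\alpha K/q_0$. Hence, for small $\alpha$,
$$P_2^*\ge(1-\alpha)M-\sqrt\alpha\,H/(1+\epsilon).$$

**All near-optimal responses.** We have $h_\tau=O(\sqrt\alpha)$ and $\Phi(\tau)=\sqrt\alpha N\gamma(\tau)$. So (2) first gives $\int x+\int y=O(\sqrt\alpha)$, and then
$$N\gamma(\tau)+\alpha^{-1/2}\int xm\le\frac H{1+\epsilon}+o(1).\tag{10}$$
This forces $u>\epsilon/(1+\epsilon)$, and in particular $\tau<1$. The remaining base users outside $A$ therefore buy $\alpha(K-o(1))$ units. Total supply is at most $\sqrt\alpha(q_0/u)(\alpha N+\int x\zeta)$. Clearing requires
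$$\alpha^{-1/2}\int x\zeta\ge\frac{Hu}{1+\epsilon}-o(1).\tag{11}$$
Substituting (11) into (10),
$$\Big(1+\epsilon-\frac1{1+\epsilon}\Big)H(1-u)+\alpha^{-1/2}\int x(m-\zeta)\le o(1).$$
Both terms are nonnegative. So $u\to1$, and newcomers of types other than $t_*$ have mass $o(\sqrt\alpha)$.

By (11), newcomers of type $t_*$ have total legacy margin at least $(H/(1+\epsilon)-o(1))\sqrt\alpha$. Operator 1 keeps a fraction $r(A)-o(1)$ of it, and $m-U_\tau>0$ for all other subscribers. Since $N\ge(1-\epsilon)M(A)$,
$$\liminf_{\alpha\to0}\frac{V(\alpha)}{\sqrt\alpha}\ge\frac{\sqrt{1-\epsilon}}{1+\epsilon}\,\Gamma.$$
Let $\epsilon\to0$ and apply part (a). ∎

## Appendix F: Proofs of Proposition 1 and Theorem 3

**Proposition 1.** Let $t^\circ$ be the type of mass $1-\nu$, and let $A$ contain the others. Types in $A$ receive the rebate $e$ and may sell up to $\delta$ at no cost. Type $t^\circ$ receives $e-b$ and may buy up to $b$ units, each lowering her bill by one. These options exist by separability. They give $U_\tau=e+\delta\tau$ on $A$ and $U_\tau(t^\circ)=e-b\tau$.

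Define the rival's *loss* as $(1-\alpha)m-P_2$. By (4), $\xi<(1-\alpha)\nu$. At $\tau=0$ and $R=0$, releasing a mass $\xi$ from $A$ clears the market with loss $m\xi$.

In any outcome, the loss per unit mass of a type is at least
$$(1-\alpha)[xm+(1-x)h_\tau]\ \text{ if }y=0,\qquad \min\{U_\tau+e-\alpha m,\ (1-\alpha)m\}\ \text{ if }y>0.$$
The second expression is at least $\omega-b>0$ at $t^\circ$. On $A$ it is at least $\max\{\omega,(1-\alpha)\delta\tau\}$.

Thus $y(t^\circ)>0$ causes a loss of at least $(1-\nu)(\omega-b)$. Likewise, $\tau=1$ causes a loss of at least $(1-\alpha)\nu\delta$. By (4), neither occurs for small $\eta$. Clearing then requires a mass $X\ge\xi$ of newcomers from $A$.

Taking base users of any type $t\in A$ would bring the loss to at least $m\xi+\omega\mu(\{t\})$. So $y=0$ for small $\eta$. The loss is then at least
$$mX+\delta\tau((1-\alpha)\nu-X).$$
It is also at most $m\xi+\eta$. Hence $X\to\xi$ and $\tau\to0$ as $\eta\to0$, and the design secures $(\alpha+\xi)(m-e)$. ∎

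**Theorem 3(a).** Let $\pi$ be the price in an $\eta$-optimal outcome. The rival could offer $U_\pi+e$ and take every user, so $P_2^*\ge M-E-B(\pi)$. By (1),
$$P_1\le E+(1-\alpha)(B(\pi)-\Phi(\pi))+\eta\le(2-\alpha)E+\eta.$$

If $\alpha m\ge2e$, put $j=(1-\epsilon)(2-\alpha)e/\alpha$ and offer the rebate $m-j\ge e$. Matching gives the rival $(1-\alpha)(j+e)$ from each type, which is the most it can get when $y=0$. When $y>0$ it gets at most $(j-e)^+$, which is smaller by a uniformly positive amount. So $\mu(y>0)=O(\eta)$, and the tariff secures $\alpha\int j=(1-\epsilon)(2-\alpha)E$. Let $\epsilon\to0$.

**Theorem 3(b).** Part (a) covers $\alpha\ge2e/m$. Suppose $\alpha<2e/m$, and put $s=\min\{e,2e-\alpha m\}>0$.

Against a tariff, separability lets the rival optimize type by type. From a type with gain $U$ it can obtain $(1-\alpha)(m-h)$, where $h=(U-e)^+$. It can also obtain $m-U-e$. By (1) applied to that type, operator 1 gets at most
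$$\min\{\alpha(m-U),\ e+(1-\alpha)U\}.$$
The two expressions cross at $U=\alpha m-e$, and $U\ge0$. Hence $V_T(\alpha)\le\alpha(m-e+s)$.

It remains to satisfy (4) with $\xi>\alpha s/(m-e)$. Let $1-\nu$ be the mass of the given type and put $\lambda=e/m$. Then $\lambda\le\frac16\min\{\nu,1-\nu\}\le\frac1{12}$ and $\alpha<2\lambda$. Start from
$$\xi=\frac{\alpha s}{m-e},\qquad \delta=\frac{m\xi}{(1-\alpha)\nu}<m,$$
with $b$ defined by the equality in (4). Then
$$\frac{m\xi+(1-\nu)b}{s}=\frac{\alpha}{1-\lambda}\left[1+\frac{1+s/(\nu(m-e))}{1-\alpha}\right]\le\frac{24\lambda}{11}\cdot\frac{133}{55}<6\lambda\le1-\nu.$$
So $b<s\le e$ and $m\xi<(1-\nu)(\omega-b)$. Increase $\xi$ slightly, and increase $\delta$ just enough to make the first inequality in (4) strict. The other strict inequalities persist by continuity. Proposition 1 now gives $V(\alpha)>V_T(\alpha)$. ∎

## Appendix G: Proof of Proposition 2

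For light users, write $j=m-U_\tau$ and $J=m-R$. If $J\ge j$ and a fraction $x$ switches, the rival earns $\nu(1-\alpha)\Psi_j(x)$ from them, where
$$\Psi_j(x)=j(1-x)+C(x).$$
If $J<j$, there are no light newcomers and the rival earns at most $\nu j^+$ from light users.

**Tariffs.** The rival treats the two types separately. If $j>0$, an optimal $x>0$ must satisfy $C'(x)\ge j$, since otherwise lowering $J$ would pay. Thus light newcomers yield operator 1 at most $\nu\max_x xC'(x)=\nu x_*j_*$. Its light base yields at most $\nu\alpha m$. Heavy users yield at most $(1-\nu)\alpha m$ by Theorem 1.

**Market.** Fix $\epsilon\in(0,1)$ and put
$$\xi=(1-\epsilon)\sqrt{\frac{2\alpha(1-\nu)e(1-x_*)}{\nu x_*|C''(x_*)|}},\qquad \bar x=x_*+\xi,\qquad \delta=\frac{\alpha(1-\nu)e}{\nu(\alpha+(1-\alpha)\bar x)}.$$
Let heavy users buy up to $e$ units, with gain $(1-\tau)e$. Give light users the rebate $m-j_*$ and the right to sell up to $\delta$ at no cost. Then $j=j_*-\delta\tau$.

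For small $\alpha$, the rival can implement $\tau=0$ and $x=\bar x$, since $j_*+\sigma(\bar x)<m$. In this outcome it keeps all of its heavy users at full margin, and
$$\Psi_{j_*}(\bar x)=\Psi_{j_*}(x_*)-\big((1-\epsilon)^2+o(1)\big)\delta(1-x_*).\tag{12}$$

Taking heavy users from the base is worse by a constant, because it requires a discount of at least $e$. Choosing $J<j$ is also worse by a constant, because $j_*=\Psi_{j_*}(0)<\Psi_{j_*}(x_*)$. At $\tau=1$, the envelope theorem gives
$$\max_x\Psi_{j_*-\delta}(x)=\Psi_{j_*}(x_*)-(1+o(1))\delta(1-x_*),$$
which is below (12).

So $\tau<1$, and clearing forces $x\ge\bar x$. On this range, $\Psi_{j_*}(x)-\delta\tau(1-x)$ has its unique maximum at $\tau=0$ and $x=\bar x$. The design therefore secures at least $\nu(1-\alpha)j_*(x_*+\xi)$. Since $\epsilon$ is arbitrary, the claim follows. ∎
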